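# Equivalence theorems for non-differentiable compound design problems with application in mixed models

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a convex and differentiable criterion depending on several designs, optimality can be checked by changing one design at one point at a time. We determine what replaces this theorem without differentiability. Let the criterion be any non-negative concave function of a possibly singular $p\times p$ information matrix, and allow simultaneous changes at $k$ points. This test characterizes optimality in all such problems exactly when $k\ge p(p+1)/2$, and it guarantees a positive efficiency exactly when $k\ge p$. For $k\ge p$ the efficiency is at least $(\sqrt{k+p+1}-\sqrt{2p})^2/(k+1)$, and the leading constant of the resulting loss is best possible. The results are applied to multiple-group random coefficient regression models without rank conditions.

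## 1 Introduction

In a compound design problem one criterion is optimized over $s$ designs at once, for instance one design for each group in a mixed model. Prus (2020, Theorems 1 and 2) proved that, for a convex and differentiable criterion, the designs are jointly optimal iff no improvement results from moving weight to a single point in a single group. Prus and Filová (2023) added invariance results and an algorithm for the *D*- and *L*-criteria. Differentiability can fail for *E*-, *G*- and maximin criteria and at singular information matrices. Without it the theorem is false, even for straight line regression.

The difficulty is classical for a single design (Silvey, 1978). Pukelsheim (1980, 1993) characterizes optimality by the existence of a suitable dual matrix. This approach does not say how many points or groups must be changed together, or how good a design is if changes at few points do not help. Lau and Zhou (2020) show that single exchanges can stop at poor exact designs for the *E*-criterion.

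We answer both questions. Call a vector of designs *$k$-stationary* if moving weight to at most $k$ points, counted over all groups, cannot improve it. Theorem 1 is an equivalence theorem in terms of this notion which contains the optimality condition of Prus. Our main results, Theorems 3 and 4, concern criteria based on a $p\times p$ information matrix. Put

$$h(y)=\big(\sqrt{1+y}-\sqrt{2y}\big)^2\quad(0\le y\le1),\qquad h(y)=0\quad(y>1).$$

Over all numbers of groups and all experimental regions, the worst efficiency of $k$-stationary designs is as follows.

| Number of points | Worst efficiency |
|---|---|
| $k<p$ | $0$ |
| $p\le k<p(p+1)/2$ | at least $h(p/(k+1))$ and less than $1$ |
| $k\ge p(p+1)/2$ | $1$ |

In particular $(8+o(1))p/\varepsilon^2$ points guarantee efficiency $1-\varepsilon$ as $\varepsilon\to0$. The constant $8$ cannot be lowered uniformly in $p$.

The proof needs a sparsification theorem for sums of indefinite matrices. The closest earlier result is the two-set version, due to Boutsidis et al. (2014), of the theorem of Batson et al. (2012). For rank-one terms it would give the smaller bound $((1-\sqrt y)/(1+\sqrt y))^2$ with $y=p/k$, and so the constant $16$. Extensions of sparsification to higher rank, other cones and linear constraints are given by de Carli Silva et al. (2015), Saunderson (2025) and Friedland (2026). Allen-Zhu et al. (2021) use related methods to round a single design. We use the interlacing method of Marcus et al. (2015), with tools of Cohen (2016) and Bownik (2023). The new step is a fixed point argument, which replaces their barrier estimates and treats the positive and negative parts together.

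Section 2 contains the general results. Section 3 treats random coefficient regression (RCR) models, Section 4 gives an example, and Section 5 discusses what remains open.

## 2 Optimality Conditions for Compound Design Problems

Let $\Xi_i$ be the set of finitely supported probability measures on an arbitrary set $\mathcal X_i$, and let $\Xi=\times_{i=1}^s\Xi_i$. For criteria based on moment matrices finite support is no restriction, since the mean of a random vector lies in the convex hull of its values.

Let $\phi:\Xi\to(-\infty,\infty]$ be a convex criterion to be minimized, and fix $\xi^*\in\Xi$ with $\phi(\xi^*)<\infty$. The directional derivative

$$\Phi(\xi^*,\xi)=\lim_{t\searrow0}t^{-1}\big(\phi(\xi^*+t(\xi-\xi^*))-\phi(\xi^*)\big)$$

exists in $[-\infty,\infty]$. For $x\in\mathcal X_i$, let $u_{i,x}$ have $i$-th component $\delta_x-\xi_i^*$ and all other components zero. Every $\xi\in\Xi$ satisfies

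$$\xi-\xi^*=\sum_{i}\sum_{x}\xi_i(x)\,u_{i,x}.\tag{1}$$

A *$k$-point modification* of $\xi^*$ is a vector $\eta=\xi^*+\sum_{j=1}^k\alpha_ju_{i_j,x_j}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j\le1$. We call $\xi^*$ *$k$-stationary* if $\Phi(\xi^*,\eta)\ge0$ for all such $\eta$. By convexity this holds iff $\phi(\eta)\ge\phi(\xi^*)$ for all of them. Condition (iv) in Theorems 1 and 2 of Prus (2020) is $1$-stationarity.

### 2.1 Optimality conditions for general convex criteria

**Theorem 1.** *Suppose that $\Phi(\xi^*,\xi)$ depends on $\xi$ only through $\Lambda(\xi-\xi^*)$, where $\Lambda$ is a linear map into $\mathbb R^d$, $d\geq 1$.*

*a) $\xi^*$ minimizes $\phi$ iff it is $d$-stationary.*

*b) For $d\ge2$ the number $d$ cannot in general be replaced by $d-1$.*

*Proof.* a) Necessity is clear. If $\phi(\xi)<\phi(\xi^*)$, then $\Phi(\xi^*,\xi)<0$. By (1) and Carathéodory's theorem for cones, $\Lambda(\xi-\xi^*)$ is a non-negative combination of at most $d$ vectors $\Lambda u_{i,x}$. Hence for small $t>0$ there is a $d$-point modification $\eta$ with $\Lambda(\eta-\xi^*)=t\Lambda(\xi-\xi^*)$. Then

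$$\Phi(\xi^*,\eta)=\Phi(\xi^*,\xi^*+t(\xi-\xi^*))=t\,\Phi(\xi^*,\xi)<0.$$

b) Take $s=d$, $\mathcal X_i=\{0,1\}$, $\phi(\xi)=-\min_i\xi_i(1)$ and $\xi_i^*=\delta_0$. ∎

For a differentiable criterion we can take $d=1$, which gives the condition of Prus. For a maximum of $d$ differentiable convex criteria, $d$ points suffice.

### 2.2 Sparse sums of indefinite matrices

We write $\preceq$ for the Loewner order and $\partial_A$ for the derivative in direction $A$. Let $\mathcal P_p$ be the set of real polynomials $P$ on the symmetric $p\times p$ matrices such that

- $P-\det$ has degree less than $p$;
- $z\mapsto P(X+zH)$ has only real zeros for all symmetric $X$ and all $H\succ0$.

The second condition means that $P(X+\mathrm iH)\ne0$ for all such $X,H$. The set $\mathcal P_p$ contains $\det$ and is closed under limits of coefficients.

Let $\rho_P(X)$ be the largest zero of the monic polynomial $z\mapsto P(X+zI)$. It is continuous in $(P,X)$, and $\rho_{\det}(X)<0$ means $X\succ0$. We put $P_A=\partial_AP/P$, which is linear in $A$, and

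$$\mathcal D_{A,B}=\partial_A-\partial_B-\partial_A\partial_B .$$

The following lemma collects known facts in the form we need (Marcus et al., 2015; Cohen, 2016; Bownik, 2023, Lemmas 2.8 and 2.22).

**Lemma 1.** *Let $P\in\mathcal P_p$ and $A,B\succeq0$.*

*a) At real points with $P\ne0$ we have $\partial_BP_A\le0$, that is, $\partial_A\partial_BP/P\le P_AP_B$. If $\rho_P(X)<0$, then $P_A(X)\ge0$ and $\rho_P(X+A)<0$.*

*b) For $0\le\theta\le1$ the polynomial $R_\theta=(1+\theta\mathcal D_{A,B})P$ belongs to $\mathcal P_p$, and*

$$\min\{\rho_P(X),\rho_P(X+A-B)\}\le\rho_{R_\theta}(X).$$

*Proof.* Let $W=X+\mathrm iH$ with $H\succ0$. The polynomial $z\mapsto P(W+zA)$ has no zero with $\operatorname{Im}z\ge0$. Its logarithmic derivative at $0$ shows that

$$P_A(W)=0\quad\text{or}\quad\operatorname{Im}P_A(W)<0.\tag{2}$$

a) Expanding $P_A(X+\mathrm i\varepsilon H)$ in $\varepsilon$ gives $\partial_HP_A(X)\le0$, and we let $H\to B$. If $\rho_P(X)<0$, then $P_A(X+zI)$ is non-increasing for $z\ge0$ and tends to $0$, so $P_A(X)\ge0$. Consequently $P(X+tA)$ is positive and non-decreasing in $t\ge0$ as long as $\rho_P(X+tA)<0$. Thus $\rho_P(X+tA)$ cannot reach $0$.

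b) By (2), $(1\pm\partial_A)P\in\mathcal P_p$. Put $\bar P=(1+\partial_A)P$, so that $R_1=(1-\partial_B)\bar P$. At $W$ the ratio $\bar P/P$ has argument in $(-\pi,0]$, and $R_1/\bar P$ has argument in $[0,\pi)$. Hence $R_1(W)/P(W)\notin(-\infty,0]$, and $R_\theta=(1-\theta)P+\theta R_1\in\mathcal P_p$.

Next we show

$$\rho_P(X\pm A)\le\rho_{(1\pm\partial_A)P}(X).\tag{3}$$

By continuity we may assume $A\succ0$. Since $X$ can be shifted by multiples of $I$, it suffices to show that the left side is negative when the right side is. Let $r$ be the largest zero of $q(z)=P(X+zA)$. By a), $q\pm q'$ has no zero in $[0,\infty)$.

The polynomial $q-q'$ has a zero in $[r+1,\infty)$, because $q'/q\ge1$ at $r+1$ and $q'/q\to0$ at infinity. The polynomial $q+q'$ has a zero in $[r-1,r]$. Indeed, if $q$ has two zeros there, counted with multiplicity, apply Rolle's theorem to $\mathrm e^zq(z)$. Otherwise $q'/q\ge-1$ at $r-1$, and $q'/q\to-\infty$ as $z\nearrow r$.

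So $r<\pm1$. Now $\rho_P(X+zA)$ is negative for large $z$ by a), and it does not vanish for $z>r$. This proves (3). Applying (3) twice gives $\rho_P(X+A-B)\le\rho_{R_1}(X)$.

It remains to exclude $\rho_{R_\theta}(X)<\min\{\rho_{R_0}(X),\rho_{R_1}(X)\}$. In that case choose $z$ strictly between the two sides with $P(X+zI)\ne0$. By continuity, $\rho_{R_t}(X)=z$ for some $t<\theta$ and for some $t>\theta$. The affine function $t\mapsto R_t(X+zI)$ then has two zeros but is non-zero at $t=0$, a contradiction. ∎

In the next lemma the number of selected terms is recorded in an extra diagonal entry, a device used for costs by de Carli Silva et al. (2015).

**Lemma 2.** *Let $A_j,B_j\succeq0$ and $\pi_j\ge0$ for $j=1,\dots,n$. Then $Q=\exp(\sum_j\pi_j\mathcal D_{A_j,B_j})\det$ belongs to $\mathcal P_p$. If $\rho_Q(X)<0$, there are integers $N_j\ge0$ with*

$$X+\sum_jN_j(A_j-B_j)\succ0,\qquad\sum_jN_j\le\sum_j\pi_j\big(1+Q_{A_j}(X)\big).$$

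*Proof.* The operators commute and lower the degree. So $Q$ is the limit of

$$Q^{(m)}=\prod_j\big(1+\tfrac{\pi_j}{m}\mathcal D_{A_j,B_j}\big)^m\det,$$

and $Q\in\mathcal P_p$ by Lemma 1 b). For large $m$ we have $\rho_{Q^{(m)}}(X)<0$. Remove the factors one at a time. By Lemma 1 b), $\rho$ can be kept negative at each step by leaving the argument unchanged or adding $A_j-B_j$ to it. At the end the polynomial is $\det$, which gives the first inequality.

To obtain both inequalities, we apply this conclusion in order $p+1$ to $\operatorname{diag}(A_j,0)$ and $\operatorname{diag}(B_j,1)$. On matrices $\operatorname{diag}(X,w)$ the determinant is $w\det X$, and the operators are $\mathcal D_{A_j,B_j}-(1+\partial_{A_j})\partial_w$. The polynomial corresponding to $Q$ is therefore

$$\hat Q(X,w)=Q(X)\big(w-K(X)\big),\qquad K(X)=\sum_j\pi_j\big(1+Q_{A_j}(X)\big).$$

Choose $K(X)<w<\lfloor K(X)\rfloor+1$. By Lemma 1 a), $K(X+zI)\le K(X)$ for $z\ge0$, so $\hat Q(X+zI,w+z)>0$ for all $z\ge0$. We obtain integers $N_j$ satisfying the first inequality and $w-\sum_jN_j>0$. ∎

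**Theorem 2.** *Let $A_j,B_j\succeq0$, $j=1,\dots,n$, be $p\times p$ matrices with sums $A$ and $B$. Let $k\ge p$ and $0<e<h(p/(k+1))$. Then there are $\alpha_j\ge0$, at most $k$ of them non-zero, with*

$$\sum_j\alpha_j(A_j-B_j)\succeq eA-B.\tag{4}$$

*Proof.* **Reduction.** Since $h$ is non-increasing, we may restrict all matrices to the range of $T=A+B$ and assume $T\succ0$. It suffices to treat positive definite $A_j,B_j$. Indeed, apply that case to $A_j+\varepsilon T/n$ and $B_j+\varepsilon T/n$, with an admissible $e_1>e$. This gives the lower bound $(e_1-\varepsilon)A-(1+\varepsilon)B$, and for small $\varepsilon$ division by $1+\varepsilon$ gives (4).

After a congruence we may also assume $A=I$. Fix $\varepsilon>0$ with $\varepsilon I\preceq A_j,B_j\preceq\varepsilon^{-1}I$ for all $j$.

**Parameters.** On $[0,1]$ the relation $y=h(e)$ is equivalent to $y+e+2\sqrt{2ye}=1$. So $h$ is a decreasing involution there, and $y:=h(e)>p/(k+1)$. Moreover $h(r)=1+3r-2\sqrt{2r(1+r)}$ on $[0,1]$ and $h'(1)=0$, so $h$ is convex on $[0,\infty)$. With $c=-1/h'(e)>0$ this gives

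$$c\,h(r)\ge cy+e-r\qquad(r>0).$$

Put $a=p/(cy)$. For a point $(a_j,b_j)_j$ of the cube $[\varepsilon a,a/\varepsilon]^{2n}$ define

$$r_j=\frac{b_j}{a_j},\qquad\sigma_j=\max\Big\{1,\sqrt{\tfrac{1+r_j}{2r_j}}\Big\},\qquad t_j=\frac{\sigma_j-1}{a_j},\qquad\pi_j=\frac{ca_j}{\sigma_j}.$$

Then $\pi_j(1+t_ja_j)=ca_j$, and

$$\begin{aligned}\pi_j\big[t_j(a_j-b_j)-2t_j^2a_jb_j\big]&=ca_j\,\frac{(\sigma_j-1)(1+r_j-2r_j\sigma_j)}{\sigma_j}\\&=ca_j\,h(r_j)\ \ge\ (cy+e)a_j-b_j.\end{aligned}\tag{5}$$

**Fixed point.** Let $Q=\exp(\sum_j\pi_j\mathcal D_{t_jA_j,t_jB_j})\det$. If $z_1,\dots,z_p$ are the zeros of $z\mapsto Q(B+zI)$, then $Q_I(B+zI)=\sum_l(z-z_l)^{-1}$. Hence there is exactly one $z>\rho_Q(B)$ such that $X=B+zI$ satisfies $Q_I(X)=a$. This $z$ depends continuously on the point of the cube, and $\rho_Q(X)<0$.

By Lemma 1 a) and linearity, $Q_{A_j}(X)$ and $Q_{B_j}(X)$ lie in $[\varepsilon a,a/\varepsilon]$. Brouwer's theorem therefore gives a point of the cube with

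$$a_j=Q_{A_j}(X),\qquad b_j=Q_{B_j}(X),\qquad j=1,\dots,n.$$

At this point $\sum_ja_j=a$ and $Q_X(X)=b+za$, where $b=\sum_jb_j$.

**Conclusion.** For fixed $\pi_j$, the polynomial $Q$ is homogeneous of degree $p$ in $(X,t_1,\dots,t_n)$. Euler's identity, Lemma 1 a) and (5) give

$$\begin{aligned}p&=Q_X(X)+\sum_j\pi_j\Big[t_j(a_j-b_j)-2t_j^2\,\frac{\partial_{A_j}\partial_{B_j}Q(X)}{Q(X)}\Big]\\&\ge b+za+(cy+e)a-b=p+(z+e)a.\end{aligned}$$

Thus $z\le-e$. Lemma 2 provides integers $N_j\geq 0$ with

$$\sum_jN_jt_j(A_j-B_j)\succ-X\succeq eI-B,\qquad\sum_jN_j\le\sum_j\pi_j(1+t_ja_j)=ca=\frac py<k+1.$$

Take $\alpha_j=N_jt_j$. ∎

### 2.3 Optimality conditions based on moment matrices

Let $M_i(\xi_i)=\sum_x\xi_i(x)M_i(\delta_x)$, where the matrices $M_i(\delta_x)\succeq0$ may have any rank. The vector $\mathbb M(\xi)=(M_1(\xi_1),\dots,M_s(\xi_s))$ lies in the product $\mathcal C$ of the corresponding cones of positive semi-definite matrices. Put $\mathbb M^*=\mathbb M(\xi^*)$. We consider $\phi=-\Psi$, where

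$$\Psi(\xi)=\psi\big(J(\mathbb M(\xi))\big),$$

under two assumptions.

**(A1)** The information matrix $J$ is a matrix-concave map from $\mathcal C$ to the positive semi-definite $p\times p$ matrices. There is a linear map $\mathcal L$ such that, for each $\mathbb M\in\mathcal C$,

$$J(\mathbb M^*+t(\mathbb M-\mathbb M^*))=J(\mathbb M^*)+t\,\mathcal L(\mathbb M-\mathbb M^*)+o(t)\qquad(t\searrow0).$$

**(A2)** $\psi$ is a concave function from the positive semi-definite $p\times p$ matrices to $[0,\infty)$.

Assumption (A1) concerns only the model. It holds for $J=\sum_iM_i$, for the RCR models of Section 3, and for $J=\text{block-diag}(M_1,\dots,M_s)$. The last choice covers every non-negative concave function on $\mathcal C$. Assumption (A2) requires neither differentiability nor continuity, and it includes all information functions of Pukelsheim (1993).

For $Z_1,Z_2\succeq0$ and $\theta_1,\theta_2\ge0$ with $\theta_1+\theta_2\le1$, (A2) implies

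$$Z\succeq\theta_1Z_1+\theta_2Z_2\quad\Longrightarrow\quad\psi(Z)\ge\theta_1\psi(Z_1)+\theta_2\psi(Z_2).\tag{6}$$

If $\theta_1+\theta_2<1$, write $Z$ as a convex combination of $Z_1$, $Z_2$ and a third positive semi-definite matrix. The remaining case follows by a limit in $\theta_1,\theta_2$. In particular $\psi$ is monotone and $\Psi$ is concave.

We abbreviate $J(\xi)=J(\mathbb M(\xi))$ and $J^*=J(\xi^*)$, and write $\mathcal L(\mathbb M)=\sum_i\mathcal L_i(M_i)$. Concavity gives $0\preceq J(\mathbb M)\preceq J^*+\mathcal L(\mathbb M-\mathbb M^*)$ on $\mathcal C$. Taking large multiples of $\mathbb M$ shows that each $\mathcal L_i$ preserves positive semi-definiteness. Taking $\mathbb M=0$ and $\mathbb M=\mathbb M(\xi)$ gives

$$\mathcal L(\mathbb M^*)\preceq J^*,\qquad J(\xi)\preceq\tilde J(\xi):=J^*+\mathcal L(\mathbb M(\xi)-\mathbb M^*).\tag{7}$$

**Lemma 3.** *If $\xi^*$ is $k$-stationary, then $\psi(\tilde J(\eta))\le\psi(J^*)$ for every $k$-point modification $\eta$.*

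*Proof.* Let $\eta_t=\xi^*+t(\eta-\xi^*)$. Then $0\preceq J(\eta_t)\preceq(1-t)J^*+t\tilde J(\eta)$. The difference of the last two matrices is $o(t)$ and vanishes on the kernel of $J^*+\tilde J(\eta)$. So for $0<\varepsilon<1$ and small $t>0$,

$$J(\eta_t)\succeq(1-t-\varepsilon t)J^*+(1-\varepsilon)t\tilde J(\eta).$$

Since $\psi(J(\eta_t))\le\psi(J^*)$, (6) gives $(1-\varepsilon)\psi(\tilde J(\eta))\le(1+\varepsilon)\psi(J^*)$. Let $\varepsilon\to0$. ∎

**Theorem 3.** *Assume (A1) and (A2).*

*a) $\xi^*$ maximizes $\Psi$ iff it is $p(p+1)/2$-stationary.*

*b) If $\xi^*$ is $k$-stationary and $k\ge p$, then*

$$\Psi(\xi^*)\ge\frac{\big(\sqrt{k+p+1}-\sqrt{2p}\big)^2}{k+1}\,\sup_{\xi\in\Xi}\Psi(\xi).$$

*Proof.* Fix $\xi\in\Xi$. For the pairs $j=(i,x)$ with $\xi_i(x)>0$ put

$$A_j=\xi_i(x)\,\mathcal L_i(M_i(\delta_x)),\qquad B_j=\xi_i(x)\,\mathcal L_i(M_i(\xi_i^*)).\tag{8}$$

These matrices are positive semi-definite. Their sums satisfy $\tilde J(\xi)=J^*+A-B$ and $B\preceq J^*$.

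Suppose that $\xi^*$ is $k$-stationary and that (4) holds for some $e\in(0,1]$ with at most $k$ non-zero coefficients. By (7),

$$eA-B=e\tilde J(\xi)-eJ^*-(1-e)B\succeq eJ(\xi)-J^*.$$

For small $t>0$, the vector $\eta=\xi^*+t\sum_{j=(i,x)}\alpha_j\xi_i(x)u_{i,x}$ is a $k$-point modification with $\tilde J(\eta)\succeq(1-t)J^*+teJ(\xi)$. Lemma 3 and (6) give $\Psi(\xi^*)\ge e\Psi(\xi)$.

a) The symmetric matrices form a space of dimension $p(p+1)/2$. By Carathéodory's theorem, (4) holds for this $k$ with $e=1$. The converse is clear.

b) By Theorem 2, (4) holds for every positive $e<h(p/(k+1))$. ∎

### 2.4 Sharpness

Let $\operatorname{eff}(p,k)$ be the infimum of $\Psi(\xi^*)/\sup\Psi$ over all problems satisfying (A1), (A2) and $0<\sup\Psi<\infty$, and over all $k$-stationary $\xi^*$.

**Theorem 4.** *The following bounds hold already for the E-criterion in fixed effects models with univariate response and two-point regions.*

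*a) $\operatorname{eff}(p,k)=0$ for $k<p$.*

*b) $\operatorname{eff}(p,k)<1$ for $k<p(p+1)/2$.*

*c) For $0<y<1$,*

$$\limsup_{p\to\infty}\operatorname{eff}(p,\lfloor p/y\rfloor)\le\bar h(y):=\frac{1-\sqrt{2y-y^2}}{1+\sqrt{2y-y^2}}.$$

*Proof.* Take $f_j,g_j\in\mathbb R^p$, $j=1,\dots,s$, with $B=\sum_jg_jg_j^\top\succ0$, and put $C_j=f_jf_j^\top-g_jg_j^\top$. Let group $j$ have two points, with regression vectors $B^{-1/2}g_j$ and $B^{-1/2}f_j$, and let $\xi_j^*$ be concentrated at the first. For $J=\sum_jM_j$ and $\psi=\lambda_{\min}$ we have $J^*=I$.

Hence $\xi^*$ is $k$-stationary if no non-negative combination of $k$ of the $C_j$ is positive definite. Its efficiency is at most $1/\kappa$ if $\sum_jf_jf_j^\top\succeq\kappa B$.

a) Let $g_1,\dots,g_p$ be the coordinate vectors, put $f_j=\sqrt\kappa\,g_j$, and let $\kappa\to\infty$.

b) Let $s=p(p+1)/2$. Choose unit vectors $g_j$ for which the matrices $g_jg_j^\top$ are linearly independent, and put $f_j=\sqrt\kappa\,g_{j+1}$ with indices modulo $s$. Then $\sum_jf_jf_j^\top=\kappa B$.

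For $\kappa=1$ the matrix $\sum_j\alpha_jC_j$ has trace zero, and it vanishes only if all $\alpha_j$ are equal. Its smallest eigenvalue is therefore negative on the compact set of probability vectors $\alpha$ with a zero entry. This remains true for some $\kappa>1$.

c) Fix $1<\kappa<1/\bar h(y)$. This means that $\gamma:=(\sqrt\kappa-1)^2/(\kappa+1)<y$. For $0\le x<1$ the Cauchy–Schwarz inequality gives

$$\frac{\kappa x}{1+\kappa x}-\frac x{1-x}=2-\frac1{1+\kappa x}-\frac\kappa{\kappa-\kappa x}\le2-\frac{(1+\sqrt\kappa)^2}{1+\kappa}=\gamma.\tag{9}$$

Choose $\varepsilon>0$ with $\gamma<(1-\varepsilon)y$ and an integer $\ell>\max\{4,1/y\}$. Put $s=\ell p$, $k=\lfloor p/y\rfloor$, $m=\lceil\varepsilon p\rceil$ and $q=p-m$. Let all $v_j,g_j$ be independent $N(0,I/p)$ vectors, and let $f_j=\sqrt\kappa\,v_j$.

Let $\mathcal E$ be the event that all singular values of the $p\times s$ matrices $(v_j)$ and $(g_j)$ lie in $[\sqrt\ell-2,\sqrt\ell+2]$. Its probability tends to $1$ (Davidson and Szarek, 2001, Theorem II.13). On $\mathcal E$ the efficiency is at most $\kappa^{-1}(\sqrt\ell+2)^2/(\sqrt\ell-2)^2$. Since $\ell$ and $\kappa$ are arbitrary, it suffices to show that $\xi^*$ is $k$-stationary with probability tending to $1$.

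**Bounded weights.** Consider index sets $S_0\subset S$ of sizes $m$ and $k$. Let $U$ be a $p\times q$ matrix with orthonormal columns which is orthogonal to the $v_j$, $j\in S_0$, and depends only on these vectors. For $\alpha\in[0,1]^{S\setminus S_0}$ write

$$U^\top\Big(-\sum_{j\in S_0}g_jg_j^\top+\sum_{j\in S\setminus S_0}\alpha_jC_j\Big)U=\Gamma W_\alpha\Gamma^\top.$$

Here $\Gamma$ has the columns $U^\top g_j$, $j\in S$, and $U^\top v_j$, $j\in S\setminus S_0$, so its entries are independent $N(0,1/p)$. The diagonal matrix $W_\alpha$ has entries $-1$, $-\alpha_j$ and $\kappa\alpha_j$. Let $F(\Gamma,\alpha)$ be $1/p$ times the sum of the absolute values of the negative eigenvalues of $\Gamma W_\alpha\Gamma^\top$.

If $\sum_{j\in S}\alpha_jC_j\succ0$ with $\alpha_j\ge0$, then at least $p$ weights are positive. Let $S_0$ index the $m$ largest, and scale the smallest of these to $1$. Then $\Gamma W_\alpha\Gamma^\top\succ0$, so $F=0$. It is thus enough to prove that $F>0$ for all $S_0,S,\alpha$ simultaneously.

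**Fixed weights.** We claim that there is $\tau>0$ with $\mathrm P(F(\Gamma,\alpha)\ge2\tau)\ge3/4$ for all $\alpha$ and all large $p$.

Suppose this fails along a sequence with $p\to\infty$ and $\tau\to0$. Along a subsequence, $q^{-1}\sum_j\delta_{\alpha_j}$ converges to a measure $\nu$ on $[0,1]$ of mass $|\nu|\le1/((1-\varepsilon)y)<1/\gamma$. The corresponding measures for the diagonal entries of $W_\alpha$ then converge to a measure $\omega$.

By the Marchenko–Pastur theorem for real weights (Silverstein and Bai, 1995, Theorem 1.1), the spectral distribution of $(p/q)\Gamma W_\alpha\Gamma^\top$ converges in probability to a non-random law $\mu$. Its transform $\sigma(z)=\int(x-z)^{-1}\mu(\mathrm dx)$ satisfies

$$1+z\sigma(z)=\int\frac{w\sigma(z)}{1+w\sigma(z)}\,\omega(\mathrm dw),\qquad\operatorname{Im}z>0.$$

Our assumption forces $\mu((-\infty,0))=0$. So $\sigma$ is positive and continuous on $(-\infty,0)$ and tends to $0$ at $-\infty$. At every $z<0$ with $\sigma(z)<1$ the equation holds by continuity, and (9) gives

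$$1+z\sigma(z)\le\gamma|\nu|-\frac\varepsilon{1-\varepsilon}\,\frac{\sigma(z)}{1-\sigma(z)}.$$

Hence $\sigma$ cannot reach $1$ on $(-\infty,0)$. Letting $z\nearrow0$ gives $1\le\gamma|\nu|$, a contradiction.

**All weights.** We use concentration of spectral statistics as in Guionnet and Zeitouni (2000). On $\mathcal E$, every $\Gamma$ has operator norm at most $R=\sqrt2(\sqrt\ell+2)$. On this ball the Hoffman–Wielandt and Weyl inequalities give

$$|F(\Gamma,\alpha)-F(\Gamma',\alpha')|\le2\kappa Rp^{-1/2}\|\Gamma-\Gamma'\|_{\mathrm{Frob}}+\kappa R^2\|\alpha-\alpha'\|_\infty.$$

Extend $F(\cdot,\alpha)$ from the ball with the same Lipschitz constant. For large $p$ the extension has median at least $2\tau$. Gaussian concentration yields

$$\mathrm P\big(\mathcal E,\ F(\Gamma,\alpha)\le\tau\big)\le\exp\big(-\tau^2p^2/(8\kappa^2R^2)\big).$$

There are $\exp(O(p))$ choices of $S_0$, $S$ and $\alpha$ in a grid of mesh $\tau/(\kappa R^2)$. So with probability tending to $1$, the event $\mathcal E$ occurs and $F>\tau$ for all these choices. Then $F>0$ everywhere. ∎

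**Remark 1.** Both $h(y)$ and $\bar h(y)$ equal $1-2\sqrt{2y}+O(y)$ as $y\to0$. For a fixed target efficiency $e\in(0,1)$, any $k\ge p/h(e)$ is sufficient, while $k\ge(1-o(1))\,p(1+e)/(1-\sqrt e)^2$ is necessary as $p\to\infty$. For $e=1-\varepsilon$ both coefficients of $p$ are $(8+O(\varepsilon))/\varepsilon^2$.

## 3 Optimal Designs in Multiple-Group RCR Models

### 3.1 Model specification and design criteria

We use the model of Prus (2020). Group $i$ has $n_i$ units with $m_i$ observations each. An observation on unit $j$ at $x\in\mathcal X_i$ is $G_i(x)\beta_{ij}$ plus an error with covariance matrix $\Sigma_i\succ0$. The random parameters $\beta_{ij}$ have unknown mean $\beta_0\in\mathbb R^p$ and known covariance matrix $D_i$. All errors and random parameters are uncorrelated.

Put $M_i(\delta_x)=G_i(x)^\top\Sigma_i^{-1}G_i(x)$ and $\Delta_i=m_iD_i$. By the identity $F^\top(I+FDF^\top)^{-1}F=F^\top F(I+DF^\top F)^{-1}$, the information matrix for $\beta_0$ is

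$$J(\mathbb M)=\sum_{i=1}^sn_im_i\,M_i(I+\Delta_iM_i)^{-1}.$$

This formula needs no rank condition and is smooth on $\mathcal C$. Concavity and positive semi-definiteness follow from

$$u^\top M(I+\Delta M)^{-1}u=\min_v\big[(u-\Delta v)^\top M(u-\Delta v)+v^\top\Delta v\big],$$

where the minimum is attained at $v=(I+M\Delta)^{-1}Mu$. Hence (A1) holds, with

$$\mathcal L_i(H)=n_im_iK_i^\top HK_i,\qquad K_i=(I+\Delta_iM_i(\xi_i^*))^{-1},$$

and Theorem 3 applies to every information function.

The *E*-criterion is $\psi=\lambda_{\min}$. For a non-zero $v\times p$ matrix $L$, the *L*-criterion minimizes

$$f(J)=\sup_H\operatorname{tr}(2LH-H^\top JH).$$

This equals $\operatorname{tr}(LJ^-L^\top)$ if $L\beta_0$ is estimable, and $\infty$ otherwise. Its reciprocal $\psi(J)=\inf\{\operatorname{tr}(H^\top JH):\operatorname{tr}(LH)=1\}$ satisfies (A2).

### 3.2 Optimality conditions

For these two criteria fewer points are often enough.

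**Theorem 5.** *a) Let the smallest eigenvalue of $J^*$ have multiplicity $r$. Then $\xi^*$ is E-optimal iff it is $r(r+1)/2$-stationary. If it is $k$-stationary with $k\ge r$, its E-efficiency is at least $h(r/(k+1))$.*

*b) Let $f(J^*)<\infty$ and $q=\dim\ker J^*$. Then $\xi^*$ is L-optimal iff it is $(qv+1)$-stationary.*

*Proof.* a) Let the columns of $U$ be an orthonormal basis of the eigenspace. The map $U^\top JU$ satisfies (A1) with order $r$. The criteria $\lambda_{\min}(J)$ and $\lambda_{\min}(U^\top JU)$ have the same value at $\xi^*$ and the same directional derivative $\lambda_{\min}(U^\top(\tilde J(\xi)-J^*)U)$. The second is nowhere smaller than the first. Apply Theorem 3 to the second.

b) Necessity is clear. Suppose $f(J(\xi))<f(J^*)$. Take $A_j,B_j$ from (8) and put $C=A-B$. Every solution $H$ of $J^*H=L^\top$ satisfies

$$f(J^*)-\operatorname{tr}(H^\top CH)\le f(J^*+C)\le f(J(\xi)),$$

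so $\operatorname{tr}(H^\top CH)>0$.

Let the $q$ columns of $N$ span $\ker J^*$. Since $B_j\preceq J^*$, we have $N^\top C=N^\top A$. The matrices $N^\top A$ and $N^\top AN$ have the same range, so there is a solution $H_0$ with $N^\top CH_0=0$. By Carathéodory's theorem, some non-negative combination $C'$ of at most $qv+1$ matrices $A_j-B_j$ satisfies

$$N^\top C'H_0=0,\qquad c:=\operatorname{tr}(H_0^\top C'H_0)>0.$$

For small $t>0$ we have $J^*+tC'\succeq J^*/2$. The substitution $H=H_0+Z$ then gives

$$f(J^*+tC')\le f(J^*)-tc+\sup_Z\operatorname{tr}\big(-2tZ^\top C'H_0-\tfrac12Z^\top J^*Z\big).$$

The supremum is $O(t^2)$, because the columns of $C'H_0$ lie in the range of $J^*$. For small $t$, the matrix $J^*+tC'$ equals $\tilde J(\eta)$ for a $(qv+1)$-point modification $\eta$. By Lemma 3, $\xi^*$ is not $(qv+1)$-stationary. ∎

For the *c*-criterion $q+1$ points suffice. If $J^*\succ0$, part b) becomes

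$$\operatorname{tr}\Big(K_i(J^*)^{-1}L^\top L(J^*)^{-1}K_i^\top\big[M_i(\delta_x)-M_i(\xi_i^*)\big]\Big)\le0\quad\text{for all }i\text{ and }x\in\mathcal X_i.$$

This is the condition in Theorem 3 of Prus (2020), now also for singular group designs.

## 4 Example: Straight Line Regression

Consider two groups with $\mathcal X_i=[0,1]$, $n_i=1$, $m_i=10$ and $\Sigma_i=1$. The intercept is fixed. The slope has variance $0$ in the first group and $0.4$ in the second. With the mean responses at $0$ and $1$ as parameters, $G_i(x)=(1-x,x)$, $\Delta_1=0$ and $\Delta_2=\operatorname{diag}(0,4)$.

The *G*-criterion is the larger diagonal entry of $J^{-1}$, so Theorem 1 applies with $d=2$. Designs with weight $w_i$ at $1$ and $1-w_i$ at $0$ give

$$J=10\operatorname{diag}\Big(2-w_1-w_2,\ w_1+\frac{w_2}{1+4w_2}\Big).$$

At $(w_1,w_2)=(0.4,1)$ we have $J=6I$. If only group $i$ is changed, in the direction of any design $\xi_i$, the derivatives of the two variances are negative multiples of

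$$\int(1-x)^2\,\xi_i(\mathrm dx)-(1-w_i)\qquad\text{and}\qquad\int x^2\,\xi_i(\mathrm dx)-w_i.$$

These numbers have a non-positive sum, so the two derivatives cannot both be negative. Thus conditions (ii)–(iv) of Prus (2020, Theorem 2) all hold.

Nevertheless the efficiency is only $0.6$. The weights $(1,0)$ give $J=10I$, which is optimal because $\operatorname{tr}J\le20$ for all designs. Both optimal group designs are singular. The two-point modification $(0.4+t,\,1-2t)$ detects the failure, since it decreases both variances for small $t>0$.

## 5 Discussion

Without differentiability, the one-point condition for compound designs has to be replaced by a condition on several points. We found the exact numbers of points needed to guarantee optimality and positive efficiency, and the optimal leading constant of the efficiency loss. These bounds do not depend on the number of groups.

The exact value of $\operatorname{eff}(p,k)$ for $p\le k<p(p+1)/2$ remains open. For $p/k\to y\in(0,1)$ its limit points lie between $h(y)$ and $\bar h(y)$. The proof of Theorem 2 shows that improving modifications exist but gives no efficient algorithm for finding them with this constant. All results concern approximate designs with fixed group sizes.
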